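# LIMITS OF APPROXIMATION FOR LAND-USE DESIGN WITH CENTRAL FACILITIES ON A SQUARE GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Three results are proved for the land-use design problem of Los, with $N$ sites forming a square grid and $H$ types of central facilities. First, a ratio $H^{1/2-\varepsilon}$ is NP-hard to achieve when $H$ is of the order of any fixed power $N^\delta$, $0<\delta\le1$. This holds with no site costs, no fixed interactions and two facilities of each type. Second, a randomized polynomial algorithm achieves $O(\sqrt H\log N)$ when there are no site costs and no fixed interactions between facilities. The exponent $1/2$ is therefore exact for that model. Third, neither restriction of the algorithm can be dropped, even for $H=1$. With site costs, $N^{1/2-\varepsilon}$ is NP-hard. With fixed interactions between facilities, $2^{\gamma\sqrt{\log N}}$ is unattainable for some $\gamma>0$ unless NP has quasi-polynomial algorithms. The results extend to the joint design of land use and road capacities on a grid of identical links.

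## I INTRODUCTION

Los (1979) reduced the joint design of a land-use plan and a system-optimal road network to shortest path computations and a land-use design problem, LUDP. This problem extends that of Koopmans and Beckmann (1957) in a direction proposed by Hopkins (1977): some trips go to the nearest facility of a given type, so that their destinations depend on the plan. Los solved it with a hill-climbing method, QUALF. We ask what guarantee any efficient replacement for QUALF could offer.

For general metric travel costs, the Koopmans-Beckmann problem already has no constant-factor approximation unless P = NP (Queyranne, 1986). The situation is much better when the sites form a square grid and site costs vanish. The problem is then known as two-dimensional arrangement. Even, Naor, Rao and Schieber (2000) approximated it by means of spreading metrics, and Rotter and Vygen (2013) obtained the ratio $O(\log N)$. Gupta and Sidiropoulos (2014) added $k$ activities with prescribed positions. On the square grid they proved an upper bound $O(k\log^2N)$ and a lower bound $k^{1/2-\varepsilon}$. In all these works the pairs that exchange trips are given in advance. We know of no comparable published result when both ends of a trip must be placed and the trip goes to the nearest facility.

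This article shows that the choice of destination changes the problem sharply. With zero site costs and one facility per type, LUDP on a grid is two-dimensional arrangement. With two facilities per type it is NP-hard to approximate within $N^{1/2-\varepsilon}$, although *every* plan is within $2\sqrt N$ of the optimum. The number of types governs this loss, as Table 1 shows.

| Instances on the grid | Ratio attained | Ratio excluded |
|---|---|---|
| $B=R=0$, $H=\Theta(N^\delta)$ | $O(\sqrt H\log N)$ | $H^{1/2-\varepsilon}$ (Theorem 1) |
| $B=R=0$, $H$ fixed | $O(\log N)$ | none proved here |
| $B=0$, $H=1$ | $2\sqrt N$ | $2^{\gamma\sqrt{\log N}}$ (Theorem 3) |
| $Q=R=0$, $H=1$ | $2\sqrt N$ | $N^{1/2-\varepsilon}$ (Theorem 4) |

Table 1: $B$ denotes site costs, $Q$ fixed interactions between households, and $R$ fixed interactions between facilities. The first two upper bounds are from Theorem 2. Theorems 1 and 4 assume P ≠ NP, and Theorem 3 assumes that NP has no quasi-polynomial algorithms.

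The algorithm follows Rotter and Vygen in combining a spreading metric, a random tree and a space-filling curve. Its new part is a rounding that respects the number of facilities of every type at all scales at once. The lower bounds use colourings without rainbow triples (cf. Zhuk, 2021). The use of expanders to create a gap goes back to Papadimitriou and Yannakakis (1991).

Section II states the problem. Sections III and IV give the lower bound and the algorithm. Section V treats fixed interactions between facilities, and Section VI the joint problem. Section VII examines the assumptions, and Section VIII concludes.

## II The land-use design problem on a grid

### Formulation and assumptions

There are $N$ sites and $N$ activities. Each activity is either a *household* (a demand activity, in the terms of Los) or a *facility*. The facilities are of $H\ge1$ types, with $k_h\ge1$ facilities of type $h$. A *plan* $\pi$ assigns the activities bijectively to the sites. We write $c(i,i')$ for the distance between the sites of two activities. After the best allocation of households to facilities, the objective of LUDP is

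$$G(\pi)=\sum_i b_{i\pi(i)}+\sum_{i,i'}q_{ii'}\,c(i,i')+\sum_{f,g}r_{fg}\,c(f,g)+\sum_{i,h}K_{ih}\min_{f\text{ of type }h}c(i,f).\tag{1}$$

The first sum runs over all activities. Elsewhere $i,i'$ are households and $f,g$ are facilities. The matrices $B,Q,R,K$ are nonnegative and rational, and $Q,R$ have zero diagonals. A household with no trips and no site costs is *idle*.

**A1:** The sites are $\{1,\dots,m\}^2$, so that $N=m^2$, and $c$ is the rectilinear distance.

**A2:** $B=0$.

**A3:** $R=0$.

A1 holds throughout. A2 and A3 are stated where they are used.

Every trip has length between $1$ and $2m-2$. Hence a plan of least site cost, which is found by linear assignment, is within $2\sqrt N$ of the optimum. Under A2 every plan has this property.

**Lemma 1:**

(a) At most $5r^2$ sites lie within distance $r\ge1$ of a given site.

(b) If $S$ and $Z\ne\emptyset$ are disjoint sets of sites, then $\sum_{p\in S}c(p,Z)\ge |S|^{3/2}/(4\sqrt{|Z|})$.

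(c) The sites can be ordered $p_1,\dots,p_N$ in polynomial time so that $c(p_s,p_t)=O(\sqrt{|s-t|})$.

These standard facts are proved in the Appendix. To *list* the activities will mean to assign them, in the stated order, to $p_1,p_2,\dots$. Any $s$ consecutive activities then lie within $O(\sqrt s)$ of one another.

### An example for QUALF

QUALF alternates between allocating households to their nearest facilities and improving the plan with the allocation fixed. It can stop at a plan that is $\Omega(\sqrt N)$ times the optimum, even if the second step is solved exactly, $H=1$ and $B=Q=R=0$.

Take $m=4s+1$. Put one facility at the centre, and put households with $K_{i1}=1$ on the $u=2s^2+2s$ other sites within distance $s$ of it. Put $u$ more facilities at distance greater than $2s$ from the centre, and idle households elsewhere. All trips are allocated to the central facility. For that allocation the plan is optimal, so QUALF stops. The cost is $\sum_{t\le s}4t^2=\Theta(s^3)$, whereas placing each active household next to a facility costs $u=\Theta(s^2)$.

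## III A lower bound with two facilities of each type

If three households share two facilities, two of them must use the same one. A type can therefore express the condition that two of three given households are close together. We encode a formula by such conditions and repeat the encoding over an expander.

### The gadget

Let $\Phi$ be an instance of monotone not-all-equal 3-satisfiability. It consists of clauses $(x,y,z)$ of Boolean variables, and it is satisfiable if some assignment makes no clause constant. This problem is NP-complete (Schaefer, 1978).

The gadget has three *terminals* $0,1,2$ and three *private* vertices $x^0,x^1,x^2$ for each variable $x$. With indices modulo 3, its triples are

$$\{x^t,\,t,\,t+1\}\ \text{ and }\ \{x^t,\,x^{t+1},\,t+1\}\quad\text{for all }x,t,$$

$$\{x^0,y^1,z^2\}\quad\text{for each clause }(x,y,z).$$

Let $\nu$ be its total number of vertices and triples. By adding unused variables we may assume that $\nu$ is large. A triple is *rainbow* if its members have three different colours.

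**Lemma 2:** $\Phi$ is satisfiable if and only if the gadget has a colouring by $\{0,1,2\}$ in which terminal $t$ has colour $t$ and no triple is rainbow.

**Proof:** A triple of the first kind is not rainbow exactly when $x^t$ has colour $t+\xi_t(x)$ with $\xi_t(x)\in\{0,1\}$. A triple of the second kind is then rainbow exactly when $\xi_t(x)=0$ and $\xi_{t+1}(x)=1$. Together these triples say that the three $\xi_t(x)$ have a common value $\xi(x)$. A clause triple has colours $\xi(x)$, $1+\xi(y)$ and $2+\xi(z)$. These are distinct modulo 3 exactly when $\xi(x)=\xi(y)=\xi(z)$. ∎

### Amplification

Given positions in the rectilinear plane, call a triple *$r$-loose* if all three distances between its members exceed $r$.

**Lemma 3:** Let $M\ge400$ be a perfect square. In time polynomial in $\nu$ and $M$ one can construct a set $V$ and a family $E$ of triples in $V$, with $|V|=O(\nu M)$ and $|E|=\Theta(\nu M)$. The set $V$ contains $M$ *anchors*, each belonging to some triple, and the following hold.

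(i) If $\Phi$ is satisfiable, $V$ has a partition in which every triple has two members in a common part. Each part has $O(\nu)$ vertices and meets $O(\nu)$ triples.

(ii) If $\Phi$ is unsatisfiable, then for every map $x:V\to\mathbb R^2$ and every $r>0$, either at least $M$ triples are $r$-loose, or some axis-parallel square of side $\nu r$ contains $x(u)$ for more than $M/100$ anchors $u$.

**Proof:** For every square $M$ there is an explicit 8-regular multigraph on $M$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Hoory, Linial and Wigderson, 2006, Section 8). A fixed power of it has constant degree $g$ and a symmetric random walk matrix $W$ whose nontrivial eigenvalues have absolute value at most $1/10$. Its vertices are the anchors.

Consider the $g^3M$ choices of an anchor $v$ and an ordered triple of edges at $v$, repetitions allowed. Whenever the other endpoints $u_0,u_1,u_2$ are distinct, attach a new copy of the gadget with terminal $t$ identified with $u_t$.

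Since $W^2(v,v)\le 1/M+1/100<1/2$, every $v$ has at least three distinct neighbours. So there are at least $M$ copies, and every anchor belongs to one. Each anchor belongs to at most $3g^3$ copies.

For (i), colour every copy as in Lemma 2. Put each private vertex in the part of the anchor that has its colour in its copy.

For (ii), tile the plane with half-open squares of side $\nu r$, and suppose that no tile contains more than $M/100$ anchors. Make one of the $g^3M$ choices uniformly at random. For $s\ne t$ the pair $(u_s,u_t)$ has distribution $W^2/M$. If $S$ and $S'$ are the sets of anchors in two tiles, then

$$\Pr[u_s\in S,\ u_t\in S']\le\frac{|S||S'|}{M^2}+\frac{\sqrt{|S||S'|}}{100M}\le\frac{|S|+|S'|}{100M}.$$

Summing over all pairs of tiles with a given offset gives at most $2/100$. Points at distance at most $\nu r$ lie in tiles with one of nine offsets, and there are three pairs $\{s,t\}$. So with probability at least $1-54/100$ the three anchors are pairwise farther apart than $\nu r$. This happens in at least $0.46\,g^3M\ge M$ copies.

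In such a copy, join two vertices when their distance is at most $r$. The three anchors lie in different components. Give each component the colour of its terminal, or colour 0 if it has none. By Lemma 2 some triple is rainbow, and this triple is $r$-loose. Different copies have different triples, because every triple contains a private vertex. ∎

**Theorem 1:** Fix $\varepsilon>0$ and $0<\delta\le1$. It is NP-hard to approximate LUDP on the grid within $H^{1/2-\varepsilon}$. This holds for instances with $H=\Theta(N^\delta)$, $B=Q=R=0$ and $K_{ih}\in\{0,1\}$, in which every type has two facilities and is used by three households.

**Proof:** Apply Lemma 3 with $M=\nu^{2a}$, where $a$ is a fixed integer with $(2a+1)\varepsilon>3$. Each vertex becomes a household. Each triple $e$ becomes a type with two facilities, and $K_{ie}=1$ exactly when $i\in e$. Thus $H=\Theta(\nu M)$, and there are $O(H)$ activities so far. Add idle households until $N$ is a square of order $H^{1/\delta}$.

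Suppose $\Phi$ is satisfiable. For each triple, add one facility to the part containing two of its members, and the other to the part containing the remaining member. List the enlarged parts one after another, with the idle households last. Every trip has length $O(\sqrt\nu)$, so the cost is $O(\nu^{3/2}M)$.

Suppose $\Phi$ is unsatisfiable. Take any plan, and let $r=\sqrt M/(20\nu)$. A square of side $\nu r$ contains at most $(\nu r+1)^2\le M/100$ sites, so at least $M$ triples are $r$-loose. In each of them two households use the same facility, and their two trips have total length greater than $r$. The cost is therefore at least $M^{3/2}/(20\nu)$.

The ratio of the two bounds is $\Omega(\nu^{a-5/2})$. By the choice of $a$, this exceeds $H^{1/2-\varepsilon}$ for large $\nu$. ∎

## IV An algorithm with the same exponent

Call a type *tied* if one of its facilities has a nonzero interaction in $R$. Let $H^*$ be the number of untied types plus the number of facilities of tied types. Under A3 we have $H^*=H$.

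**Theorem 2:** Under A1 and A2, a randomized polynomial algorithm finds a plan whose expected cost is within a factor

$$O\Big(\log N+\sqrt{H^*\min\{H,\log N\}\,\log N}\Big)\tag{2}$$

of the optimum. Under A3 as well, the factor is $O(\sqrt H\log N)$, and it is $O(\log N)$ for fixed $H$. The matrix $Q$ and the numbers $k_h$ are unrestricted.

### The relaxation

Group the types into classes. Class 0 contains the tied types and the types with $k_h=1$. Class $a\ge1$ contains the untied types with $2^a\le k_h<2^{a+1}$. Empty classes are ignored.

Let $a(h)$ be the class of type $h$, let $F_a$ be the number of facilities in class $a$, and let $A$ be the number of classes. Then

$$A\le\min\{H,1+\log_2N\},\qquad F_a\ge2^a,\qquad\sum_aF_a/2^a\le2H^*.\tag{3}$$

The variables are a metric $d$ on the households, with $d_{ii'}\ge1$ for $i\ne i'$, and numbers $\rho_a(i)\ge1$. Put $\psi(s,z)=\frac s4\lfloor\sqrt{s/z}\rfloor$. The linear program is

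$$\min\ \sum_{i,i'}q_{ii'}d_{ii'}+\sum_{i,h}K_{ih}\,\rho_{a(h)}(i)$$

subject to the following constraints, for all households $i,i'$, classes $a$ and sets $S$ of households:

$$|\rho_a(i)-\rho_a(i')|\le d_{ii'},\tag{4}$$

$$\sum_{i'\in S}d_{ii'}\ge\psi(|S|,1)\quad(i\notin S),\qquad\qquad\sum_{i\in S}\rho_a(i)\ge\psi(|S|,F_a).\tag{5}$$

The constraints (5) can be separated by sorting, so the program is solvable in polynomial time.

By Lemma 1(b), every plan gives a feasible solution: take $d=c$, and let $\rho_a(i)$ be the distance from $i$ to the nearest facility of class $a$. Writing LP for the value of the program, we obtain

$$\mathrm{LP}+\sum_{f,g}r_{fg}\le\min_\pi G(\pi).\tag{6}$$

For $r\ge1$, the inequality $\psi(s,z)\le sr$ implies $s\le25zr^2$. Hence every feasible solution satisfies

$$|\{i':d_{ii'}\le r\}|\le26r^2\quad(r\ge1),\qquad|\{i:\rho_a(i)\le r\}|\le25F_ar^2\quad(r>0).\tag{7}$$

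For $r<1$ the second set is empty.

### Solution method

Solve the linear program, and put

$$L=\lceil\log_2N\rceil,\qquad\Delta_j=2^j\lceil\sqrt{H^*}\rceil\quad(0\le j\le L),\qquad\sigma_a=\Big\lceil2\sqrt{LF_a/2^a}\Big\rceil.$$

**Step 1.** Sample an ultrametric $d'\ge d$ on the households with $\mathbb E\,d'_{ii'}=O(\log N)\,d_{ii'}$ for all pairs. This can be done in polynomial time for every metric on at most $N$ points (Fakcharoenphol, Rao and Talwar, 2004). Call the equivalence classes of the relation $d'\le\Delta_j$ the *$j$-blocks*. By (7), a $j$-block has at most $26\Delta_j^2$ households.

**Step 2.** Choose $\tau$ uniformly in $[1/2,1]$. For $0\le j<L$ put

$$U(a,j)=\{i:\sigma_a\rho_a(i)\le\tau\Delta_j\},\qquad\bar U(a,j)=\bigcup_{a'\le a}U(a',j).$$

The *$j$-priority* of $i$ is the least $a$ with $i\in U(a,j)$, or $\infty$ if there is none. The sets $\bar U(a,j)$ increase with $j$. By (7),

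$$|\bar U(a,j)|\le\sum_{a'\le a}\frac{25\cdot2^{a'}\Delta_j^2}{4L}<\frac{13\cdot2^a\Delta_j^2}{L}.\tag{8}$$

As $\tau$ varies, these sets have only polynomially many configurations, so an implementation may try them all.

**Step 3.** Build a tree of *clusters*. Its root, at level $L$, is the set of all households. To divide a cluster $C$ of level $j+1$, first split it into *atoms*: two households are in the same atom when they have the same $j$-block and the same $j$-priority.

Take the atoms in order of increasing priority and put them, unbroken, into a sequence of bins. Close a bin as soon as it contains at least $26\Delta_j^2$ households. The nonempty bins are the children of $C$, at level $j$. Each has fewer than $52\Delta_j^2$ households.

**Step 4.** Let $\mathcal T_a$ consist of the root and of all clusters that meet $\bar U(a,j)$, where $j<L$ is the level of the cluster. Since $\bar U(a,j)$ increases with $j$, this is a subtree.

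For each leaf of $\mathcal T_a$, choose a level-0 cluster contained in it. If $a\ge1$, give that cluster one facility of every type in class $a$. If $a=0$, give it all the facilities of class 0.

**Step 5.** List the level-0 clusters, each with its facilities, in depth-first order. List the unused facilities last.

Step 4 is feasible because of the following lemma.

**Lemma 4:** $\mathcal T_a$ has at most $2^a$ leaves.

**Proof:** In a cluster $C$ of level $j+1$, the households of $\bar U(a,j)$ are packed first. Every bin that meets this set, except possibly the last such bin, is closed and contained in the set. So the number of children of $C$ in $\mathcal T_a$ is at most

$$1+\frac{|C\cap\bar U(a,j)|}{26\Delta_j^2}.$$

The number of leaves of a tree is one plus the sum, over its internal nodes, of the number of children minus one. By (8), the number of leaves of $\mathcal T_a$ is at most

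$$1+\sum_{j<L}\frac{|\bar U(a,j)|}{26\Delta_j^2}<1+2^{a-1}.$$

An integer below this bound is at most $2^a$, also when $a=0$. ∎

**Lemma 5:** The households of a level-$j$ cluster and the facilities given to its level-0 descendants lie within $O(\Delta_j)$ of one another.

**Proof:** For the root, use $N\le\Delta_L^2$. Let $C$ have level $j<L$. In each division, every bin except the last is closed. Counting leaves as above, the number of level-0 clusters in $C$ is at most

$$1+\sum_{j'<j}\frac{|C|}{26\Delta_{j'}^2}\le1+\frac{|C|}{\Delta_0^2}.$$

Each of them receives at most $H^*\le\Delta_0^2$ facilities. Thus $C$ and its facilities comprise at most $2|C|+\Delta_0^2=O(\Delta_j^2)$ activities, and these are listed consecutively. ∎

**Proof of Theorem 2:** We bound the three kinds of trips in turn.

*Trips to the nearest facility.* Take a household $i$ and a type of class $a$. Let $j$ be the least level with $i\in U(a,j)$, or $j=L$ if there is none. The level-$j$ cluster of $i$ belongs to $\mathcal T_a$, so a facility of that type was placed in it. If $j\ge1$, then $\sigma_a\rho_a(i)>\tau\Delta_{j-1}\ge\Delta_j/4$. By Lemma 5 and $\rho_a(i)\ge1$, the trip has length $O(\Delta_0+\sigma_a)\,\rho_a(i)$.

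*Trips between households $i\ne i'$.* Put

$$Z_a=\sum_{j<L}\Delta_j\,\mathbf 1[\,U(a,j)\text{ contains exactly one of }i,i'\,].$$

If the two households share a level-0 cluster, their distance is $O(\Delta_0)$. Otherwise let $j$ be the highest level at which their clusters differ. Their distance is $O(\Delta_j)$, and they lie in different atoms of the same parent. So either $d'_{ii'}>\Delta_j$, or some $U(a,j)$ contains exactly one of them. In every case

$$c(i,i')=O\Big(\Delta_0+d'_{ii'}+\sum_aZ_a\Big).$$

The threshold $\tau\Delta_j$ is uniform on $[\Delta_j/2,\Delta_j]$. The expectation of the $j$th term of $Z_a$ is therefore twice the length of the part of this interval that lies between $\sigma_a\rho_a(i)$ and $\sigma_a\rho_a(i')$. The intervals for different $j$ have disjoint interiors, so (4) gives $\mathbb E Z_a\le2\sigma_ad_{ii'}$. Hence

$$\mathbb E\,c(i,i')=O\Big(\Delta_0+\log N+\sum_a\sigma_a\Big)\,d_{ii'}.$$

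*Trips between facilities.* These involve class 0 only. All facilities of that class are in one level-0 cluster, so these trips have length $O(\Delta_0)$.

By (6), the ratio is $O(\Delta_0+\log N+\sum_a\sigma_a)$. The Cauchy-Schwarz inequality and (3) give $\sum_a\sigma_a\le3\sqrt{2LAH^*}$, which proves (2). ∎

## V Fixed interactions between facilities

Theorem 2 counts each tied facility as a separate type. We now show that tied facilities are a real obstacle. The matrix $R$ can force groups of facilities into mutually incompatible shapes, and a single type then imitates many.

**Theorem 3:** There is a constant $\gamma>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$, no polynomial algorithm approximates LUDP on the grid within $2^{\gamma\sqrt{\log N}}$ on instances with $H=1$ and $B=0$. Both $Q$ and $R$ may be nonzero in these instances.

### The construction

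Apply Lemma 3 with $M=\nu^{28}$, and put

$$\alpha=\nu^4,\quad\beta=M^{13},\quad t=\lceil\log_2|E|\rceil,\quad J=4t,\quad D_j=\beta^j,\quad D=D_J.$$

Give the triples distinct binary words of length $t$. In the word of $e$, replace each 0 by $(\beta,1,1,\beta)$ and each 1 by $(1,\beta,\beta,1)$. Let $T_e$ be the rooted tree of height $J$ whose successive levels, from the root down, have these numbers of children per node.

Every $T_e$ has $\Lambda=\beta^{2t}$ leaves. Let $w_j(e)$ be its number of nodes at height $j$ above the leaves. Then

$$\text{for every ordered pair }e\ne e'\text{ there is }0<j<J\text{ with }w_j(e')\le w_j(e)/\beta.\tag{9}$$

To see this, consider a position where the two words differ. The two trees have equally many nodes before the corresponding four levels. The cumulative branching factors are then $(\beta,\beta,\beta,\beta^2)$ in one tree and $(1,\beta,\beta^2,\beta^2)$ in the other.

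The activities are as follows.

- Each $u\in V$ has a set $P_u$ of $D^2$ households.
- Each triple $e$ has two *supply trees*. These are copies of $T_e$ whose leaves are facilities.
- Each triple $e$ has a *demand tree* for each $u\in e$. This is a copy of $T_e$ whose leaves are households. Each node of height $0<j<J$ has its own set of $D_j^2$ further households, called its *ballast*. The ballast of the root is $P_u$.

Add idle households to reach the next perfect square. Then $N=O(\nu MD^2)=2^{O(\log^2\nu)}$.

The objective is the sum of the following terms, where $X$ denotes a uniformly random leaf of the tree concerned.

(a) For each demand tree, the expected distance from $X$ to the nearest facility.

(b) For each demand tree and $1\le j\le J$, the quantity $\mathbb E\,c(X,Y)/D_j$, where $Y$ is uniform in the ballast of the height-$j$ ancestor of $X$.

(c) For each supply tree and $1\le j\le J$, the quantity $\mathbb E\,c(X,X')/D_j$, where $X'$ is a uniform leaf below the height-$j$ ancestor of $X$.

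These terms define $K$, $Q$ and $R$ respectively.

### Proof of Theorem 3

*Suppose $\Phi$ is satisfiable.* Use the partition of Lemma 3(i). For each $e$, superpose one supply tree on the demand trees of two members that share a part. Superpose the other supply tree on the third demand tree.

List each superposed tree in depth-first order, leaving out the ballast of the root. A subtree of height $j$ carries at most $\sum_{i\le j}3\beta^{j-i}D_i^2\le6D_j^2$ activities. So the terms (a), and the terms (b) and (c) with $j<J$, are $O(1)$ each.

For each part, list its sets $P_u$ and its superposed trees together. They comprise $O(\nu D^2)$ activities, so the terms with $j=J$ are $O(\sqrt\nu)$ each. The total cost is $O(|E|(J+\sqrt\nu))=O(\nu^{3/2}M)$.

*Suppose $\Phi$ is unsatisfiable.* We show that every plan costs more than $\alpha M/1000$. Assume that some plan does not. Then every term is at most $M^2$. Call a triple *good* if the terms of its five trees sum to at most $\alpha$. At most $M/1000$ triples are not good.

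Let $x(u)$ be a site of least average distance to $P_u$. Fix a good triple $e$ and a member $u\in e$, and let $X$ be a uniform leaf of their demand tree. Term (b) with $j=J$ shows that the average distance from $x(u)$ to $P_u$ is at most $\alpha D$. By the triangle inequality,

$$\mathbb E\,c(X,x(u))\le2\alpha D.\tag{10}$$

We use the following observation twice. Suppose the height-$j$ term of a supply tree is at most $\kappa$. Below each node of height $j$, choose as *centre* a leaf of least average distance to the leaves below that node. By Markov's inequality, for any $\eta>0$, all but $\eta\Lambda$ of the facilities of the tree lie within $\kappa D_j/\eta$ of a centre. Call the remaining facilities *exceptional*.

Say that a facility *serves* $X$ if their distance is at most $10\alpha$. By term (a), $X$ is served with probability at least $0.9$. By Lemma 1(a), one facility serves at most $500\alpha^2$ households.

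We first show that $X$ is rarely served by a supply tree of another triple $e'$. Fix such a tree, choose $j$ by (9), and apply the observation with $\kappa=M^2$ and $\eta=M^{-3}$. Let $Y$ be as in (b). If the tree serves $X$, one of three events occurs.

1. An exceptional facility serves $X$. This has probability at most $500\alpha^2/M^3$.
2. We have $c(X,Y)>M^5D_j$. This has probability at most $\alpha/M^5$.
3. $Y$ lies within $3M^5D_j$ of one of the $w_j(e')$ centres. Since $Y$ is uniform on $w_j(e)D_j^2$ distinct sites, Lemma 1(a) bounds the probability by $45M^{10}w_j(e')/w_j(e)\le45/M^3$.

There are $O(\nu M)$ supply trees. For large $\nu$, the probability that $X$ is served by a tree of another triple is therefore at most $0.1$.

Now apply the observation to the two supply trees of $e$, with $j=J$, $\kappa=\alpha$ and $\eta=10^{-4}\alpha^{-2}$. Each tree has one centre. Their exceptional facilities serve $X$ with probability at most $0.1$. By (10), $c(X,x(u))>20\alpha D$ has probability at most $0.1$.

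So with probability at least $0.6$, the leaf $X$ is within $20\alpha D$ of $x(u)$ and is served by a facility within $10^4\alpha^3D$ of one of these two centres. It follows that $x(u)$ is within $2\cdot10^4\alpha^3D$ of one of them. The two centres are the same for all three members of $e$. Hence no good triple is $r$-loose under the map $x$, where $r=4\cdot10^4\alpha^3D$.

By Lemma 3(ii), some square of side $\nu r$ contains $x(u)$ for more than $M/100$ anchors. At most $3M/1000$ vertices belong to triples that are not good. So at least $M/200$ of these anchors belong to a good triple. For each such $u$, at least half of $P_u$ lies within $2\alpha D$ of $x(u)$. Counting sites gives

$$\frac{MD^2}{400}\le(\nu r+4\alpha D+1)^2=O(\nu^{26}D^2).$$

This contradicts $M=\nu^{28}$ for large $\nu$.

The optimal costs in the two cases thus differ by a factor $\Omega(\nu^{5/2})$. Since $\log N=O(\log^2\nu)$, this factor exceeds $2^{\gamma\sqrt{\log N}}$ for a suitable $\gamma>0$. The construction takes time $\nu^{O(\log\nu)}$. ∎

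## VI The joint design of land use and transportation

Let the maximal network be the grid itself, with identical links in both directions, under the congestion and investment assumptions of Los (1979). His projection shows that, for a given plan, an optimal network routes every trip on a shortest path and operates every built link at the same ratio of flow to capacity. The resulting cost is (1), with distances multiplied by a constant.

All built links then have the same travel time, and every route uses the fewest possible links. The flow is therefore also a user equilibrium. The least cost of a given plan is thus the same under system-optimal and user-optimal routing. Up to a common scaling of the trip costs, every lower bound in this article applies to both versions of the joint problem, and so does the guarantee of Theorem 2.

## VII Discussion of the assumptions

**A1:** The grid makes the lower bounds stronger, since they hold for very regular travel costs. The algorithm keeps its guarantee when travel costs are within a constant factor of rectilinear distance.

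**A2:** Site costs can confine activities to prescribed zones, much as the fixed points of Gupta and Sidiropoulos do. One type of facility then suffices to make the elementary bound $2\sqrt N$ nearly best possible.

**Theorem 4:** For every $\varepsilon>0$, it is NP-hard to approximate LUDP on the grid within $N^{1/2-\varepsilon}$ when site costs are allowed, even if $H=1$ and $Q=R=0$.

**Proof:** Take a vertex cover instance with bound $k\ge1$, and let $\nu\ge k$ be its total number of vertices and edges. Put $m=\nu^a$ for a large fixed integer $a$. The *zone* of the $v$th vertex consists of the first $\nu$ sites of row $vm/\nu$.

Each edge becomes a household with $K_{i1}=1$. Its site cost is zero in the zones of its two endpoints and $m$ elsewhere. There are $k$ facilities with no site costs, and all other households are idle.

A cover of size at most $k$ gives a plan of cost at most $\nu^2$. If there is no such cover, either a site cost $m$ is paid or the edge households occupy more than $k$ zones. In the latter case two households in different zones use the same facility, which costs at least $m/\nu$. The gap is $m/\nu^3=N^{1/2-3/(2a)}$. ∎

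**A3:** By Theorems 2 and 3, the ratio $O(\log N)$ available for $H=1$ and $B=R=0$ cannot be extended to arbitrary $R$, under the complexity assumption of Theorem 3. We have no matching upper bound for arbitrary $R$.

All the reductions produce a gap between optimal values. They therefore apply to randomized algorithms as well, under the corresponding assumptions about randomized time.

## VIII Conclusion

On a square grid without site costs or fixed interactions between facilities, the land-use design problem can be approximated within $O(\sqrt H\log N)$. When $H=\Theta(N^\delta)$ for a fixed $0<\delta\le1$, the exponent $1/2$ cannot be lowered unless NP ⊆ BPP. For a fixed number of types in this model, the worst-case ratio $\Omega(\sqrt N)$ of QUALF can be replaced by $O(\log N)$. When the number of types is of order $N$, no efficient method improves on the guarantee of an arbitrary plan by a factor $N^\varepsilon$, under the same assumption. The best logarithmic factor, and the best ratio for arbitrary $R$ and fixed $H$, remain open.

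## Appendix

### Proof of Lemma 1

(a) A rectilinear ball of radius $r\ge1$ about a site contains at most $2r^2+2r+1\le5r^2$ sites.

(b) By (a), the $t$th smallest of the distances $c(p,Z)$, $p\in S$, is at least $\sqrt{t/(5|Z|)}$. Summing over $t$ gives at least $\frac23|S|^{3/2}/\sqrt{5|Z|}$.

(c) Identify the sites with the unit cells of $[0,m]^2$, and choose $k$ with $m\le2^k<2m$. Divide $[0,m]^2$ into $4^k$ equal squares, taken in the order of the Hilbert curve. These squares have side at most 1. Two of them whose ranks differ by $s$ lie within $O(\sqrt{s+1})$ of each other.

Assign to the squares consecutive intervals of $[0,N]$, each of length $N/4^k>1/4$. Choose a uniform time $T\in[0,N]$, and then a uniform point of the corresponding square. This point is uniform in $[0,m]^2$. So $N$ times the joint distribution of $\lceil T\rceil$ and the cell containing the point is a doubly stochastic matrix. Its support contains a perfect matching, which defines $t\mapsto p_t$.

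The cell $p_t$ meets a square whose interval meets $[t-1,t]$. For $s\ne t$, the ranks of the squares associated with $p_s$ and $p_t$ differ by $O(|s-t|)$. Hence $c(p_s,p_t)=O(\sqrt{|s-t|})$. ∎
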